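# An Anchor Word Dichotomy for Learning Hierarchies of Natural Tasks with Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model with nearly optimal cross-entropy solves every *natural task* that its corpus covers, that is, every task whose label can be read from the distribution of the next word. This does not say when such a model can be found. We study that question for hierarchies, in which each task is a low-degree polynomial threshold function of the text and of simpler tasks. A training document is a text followed by one word per task, drawn independently from one of two fixed, known distributions according to the task's label.

We ask: (1) Is naturalness of every task enough for efficient learning? (2) If not, what else must the language provide? For statistical query learners and degree at least three, we give an exact answer. Hierarchies of arbitrary depth are efficiently learnable if and only if each label has an *anchor word*, a word that never occurs with the other label. With anchors, gradient descent on a reweighted cross-entropy succeeds. Without them, there are hierarchies of logarithmic depth on which no efficient statistical query learner noticeably beats chance. In particular, any fixed rate of omitted answers below one can be tolerated, and no fixed positive rate of randomly flipped answers up to one half can.

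When each text is followed by only one word, we also prove hardness for all polynomial-time learners and linear thresholds, assuming learning with errors.

## 1 Introduction

Saunshi, Malladi and Arora (2021) explained the downstream success of language models in two steps. Classification tasks can be rephrased as sentence completion, and a model whose cross-entropy is within $\epsilon$ of optimal solves such *natural tasks* up to error $O(\sqrt\epsilon)$. Their analysis starts from a good model and leaves the role of the training algorithm open. For a difficult task, much of the difficulty lies in that starting point, since predicting the word that reveals a label is as hard as predicting the label.

There is an appealing way to complete the explanation. Text discusses easy questions as well as hard ones, and a hard question often becomes easy once simpler questions have been answered. A learner might therefore climb a hierarchy of natural tasks one step at a time. Daniely (2026) proved that this works at any polynomial depth when every example carries the correct labels of all tasks, and proposed it as an account of large language models. Words, however, are not correct labels. Naturalness only makes them correlated with the labels. This raises two questions: *(a) can a hierarchy be climbed whenever all of its tasks are natural? (b) if not, which property of the language decides the matter?*

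One might expect the answer to (a) to be yes, because a single threshold function can be learned under random label noise. We show that the answer is no for statistical query learners, a class that includes gradient methods with inverse-polynomial gradient accuracy on any architecture. In the same model, with independently drawn words and thresholds of fixed degree at least three, we answer (b) exactly. What matters is whether some words *rule out* a label.

Sections 2 and 3 define documents, learners, anchor words and hierarchies. Section 4 contains the main results. Theorem 4.1 learns hierarchies of any depth in polynomial time when both labels have anchor words of constant probability. Theorem 4.2 is an unconditional statistical query lower bound when either label has none. Section 5 shows that bounded depth needs no anchors, and that statistical queries about one task at a time fail even on noiseless labels. It also proves cryptographic hardness with one word per text, which answers a question of Daniely (2026) negatively for his class of hierarchies.

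### 1.1 Related work

**Language models for downstream tasks:** Work after Saunshi et al. (2021) gives transfer guarantees under latent variable models (Wei et al., 2021) or conditions on the representation (Wu et al., 2023; Wang, 2026), and separates models with equal loss (Liu et al., 2023). These results concern what a good predictor provides. We ask whether one can be found efficiently.

**Learning with intermediate labels:** Rivest and Sloan (1988) learn circuits of bounded fan-in from a teacher who presents one gate per lesson. Correct chains of thought make general computations learnable (Wies et al., 2023; Malach, 2024; Joshi et al., 2025). Doron-Arad et al. (2026) treat stochastic chains, where the learner sees the tokens on which later steps depend. In our setting, later steps depend on labels that the learner does not see. The closest work is Daniely (2026), whose polynomial threshold hierarchies we adopt. Complete and correct labels are the case $\rho=1$ of Theorem 4.1, although his algorithm uses a standard residual network and ours uses explicit monomial features.

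**Relevant theory:** Anchor words come from topic modeling (Arora et al., 2012). A gap between erasures and flips is known for population recovery, the problem of estimating a distribution on strings from corrupted samples (Moitra and Saks, 2013; Polyanskiy et al., 2017; De et al., 2020). Our algorithm combines an estimator from that literature with the idea of training only up to the first mistake (Collins and Roark, 2004).

Lower bounds for population recovery rule out this estimator under flips, but do not rule out other learners. Our main technical contribution is a construction that rules out all efficient statistical query learners. Its final step is a standard Fourier argument in the style of Blum et al. (1994) and Feldman et al. (2018). The cryptographic result combines masking (Ishai et al., 2003) with the representation of lattice decryption by thresholds (Klivans and Sherstov, 2009).

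## 2 Language modeling and efficient learners

### 2.1 Documents

A text is encoded as $x\in\{\pm1\}^n$ and drawn from an arbitrary unknown distribution $p_L$. There are $m$ tasks, with labels $y_1(x),\dots,y_m(x)\in\{\pm1\}$. Fix two distributions $q_+,q_-$ on a finite vocabulary, both known to the learner. A *document* is
$$(x,w_1,\dots,w_m),\qquad x\sim p_L,\qquad w_j\sim q_{y_j(x)}\ \text{ independently given }x .$$
We think of $w_j$ as the word that completes the $j$-th prompt about the text.

Two examples are useful. Under *omissions*, $w_j$ states $y_j$ with some probability and is otherwise a neutral word. Under *flips*, $w_j=-y_j$ with some probability in $(0,1/2]$ and otherwise $w_j=y_j$.

### 2.2 Statistical queries

A statistical query (SQ) learner (Kearns, 1998) adaptively chooses functions from documents to $[-1,1]$. It receives the expectation of each one up to an adversarial error, called the *tolerance*. It is *efficient* if the number of queries and the inverse tolerance are polynomial.

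Each coordinate of a population gradient is an expectation over documents. The model therefore covers gradient descent on any loss and any network of polynomial size, provided that gradients are polynomially bounded and the method tolerates inverse-polynomial errors in them. The network may read the whole document. The model does not cover all uses of small batches in high precision (Abbe et al., 2021).

## 3 Hierarchies of natural tasks

### 3.1 Natural tasks and anchor words

Saunshi et al. (2021) call a task $(\tau,B)$-*natural* if a linear classifier with weights bounded by $B$, applied to the true next-word probabilities, has loss at most $\tau$. They prove that an $\epsilon$-optimal language model has loss at most $\tau+\sqrt{2B^2\epsilon/\gamma}$ on it, when the corpus dominates $\gamma$ times the task distribution.

If $q_+\ne q_-$, all of our tasks are natural. Choose a set $A$ of words maximizing $q_+(A)-q_-(A)$, and put
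$$v(w)=\frac{2\cdot\mathbf 1[w\in A]-q_+(A)-q_-(A)}{q_+(A)-q_-(A)},\qquad\text{so that}\qquad \mathbb E[v(w_j)\mid x]=y_j(x).\tag{1}$$
After its prompt, each task is thus $(0,B)$-natural for the hinge loss, with $B=2/\mathrm{TV}(q_+,q_-)$. The following property is stronger.

**Definition 3.1.** A word $w$ is an *anchor* for the label $b\in\{+,-\}$ if $q_b(w)>0$ and $q_{-b}(w)=0$. Let $\rho_b$ be the probability under $q_b$ of the anchors for $b$. The *anchor mass* is $\rho=\min(\rho_+,\rho_-)$.

Omitting 99.9% of the answers gives $\rho=0.001$. Flipping 0.1% of them gives $\rho=0$, although $B$ is then much smaller.

### 3.2 Hierarchies

**Definition 3.2** (after Daniely, 2026). The tasks form a *hierarchy of degree $\kappa$ and weight $W\ge1$* if they can be ordered so that each satisfies
$$y_j(x)\cdot F_j\big(x,\ (y_i(x))_{i\text{ before }j}\big)\ge1\qquad\text{for all }x\in\mathrm{support}(p_L).$$
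Here $F_j$ is a multilinear polynomial of degree at most $\kappa$ whose coefficient vector has Euclidean norm at most $W$. The *size* is $N=\max(n,m,W,2)$. The *depth* is the number of tasks in the longest chain of dependencies.

The learner knows $\kappa$ and $W$, but neither the order nor the polynomials. Every Boolean circuit gives a hierarchy, with one task per gate.

## 4 Guarantees and lower bounds for hierarchies

### 4.1 Languages with anchor words

**Theorem 4.1.** *Suppose $\rho>0$, and let $\delta\in(0,1)$. There is an SQ learner that, for every $p_L$ and every hierarchy of degree $\kappa$ and size $N$, outputs predictors with*
$$\Pr_{x\sim p_L}\big[\hat y_j(x)\ne y_j(x)\text{ for some }j\big]\le\delta .$$
*Its running time and inverse tolerance are $(N^\kappa/\delta)^{O(1/\rho)}$. It can also be run on $(N^\kappa/\delta)^{O(1/\rho)}$ sampled documents, with success probability $1-\delta$.*

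Depth does not enter the exponent. If a downstream distribution satisfies $p_L\ge\gamma\,p_{\mathcal T}$, then every task has error at most $\delta/\gamma$ on it.

The difficulty is that mistakes on simple tasks corrupt the features used for harder ones, so errors can multiply from level to level. We would like to train only on texts where all finished tasks are predicted correctly. These texts cannot be identified, but averages over them can be estimated.

Keep each anchor for $b$ with probability $\rho/\rho_b$. Let $a_j$ be the label named by $w_j$ if $w_j$ is a kept anchor, and let $a_j=0$ otherwise. Let $U$ be the set of finished tasks, and let
$$K=\#\{i\in U:\ a_i=-\hat y_i(x)\}$$
count the predictions that the document refutes. Let $\psi(x)$ list the multilinear monomials of degree at most $\kappa$ in $(x,\hat y_U(x))$. We train a task $j\notin U$ on the objective
$$\ell_j(\theta)=\mathbb E\left[\omega(K)\,\frac{|a_j|}{\rho}\,\log\big(1+e^{-a_j\theta^\top\psi(x)}\big)\right].\tag{2}$$
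This is the cross-entropy of predicting which kind of anchor occurs, weighted by a function of the model's visible mistakes. The weights $\omega(K)$ alternate in sign. As a result, texts with any mistake, visible or not, nearly cancel in expectation (Lemma B.1). Errors then add across tasks instead of multiplying.

In the terms of Section 3.1, anchors make the question "are all of my predictions correct?" natural for the completion $(w_1,\dots,w_m)$, with a bound $B$ that is independent of $m$.

### 4.2 Languages without anchor words

**Theorem 4.2.** *Fix $q_+,q_-$ with $\rho=0$, and fix $c>0$. For all large $N$ there is a finite family of text distributions with hierarchies of degree 3, size at most $N$ and depth at most $\log_2N$, whose last task $y_m$ is balanced, with the following property.*

*Consider any SQ learner that makes at most $N^c$ queries of tolerance $N^{-c}$. The queries may also depend on the true label $y_m(x)$. For a uniformly random member of the family there are valid answers under which, with probability at least $1-N^{-c}$, the learner's prediction of $y_m$ from $x$ has accuracy at most $\frac12+N^{-c}$.*

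This holds even if the learner knows the order of the tasks and how they depend on each other. The only secret is which coordinates of the text are relevant. The text distribution depends on that secret.

The proof rests on a circuit whose gates are almost uncorrelated with its own inputs. A *parity of degree $j$* is a product of $j$ distinct input bits. For gates $Z_r\in\{0,1\}$ and a set $Q$ of gates, write $Z_Q=\prod_{r\in Q}Z_r$.

**Proposition 4.3.** *For every integer $t\ge3$ there is a constant $C$ such that, for all large $k$, there are a circuit with at most $Ck^6$ gates and a distribution on its inputs $u$ with the following properties.*

1. *Gate $r$ has its own input bits $u_r\in\{\pm1\}^{2t+2}$. It is on if and only if these bits are all $+1$, or all three gates in one of a prescribed list of triples of earlier gates are on. The depth is at most $\log_2k+2$.*
2. *With probability one, at most $C$ gates are on. With probability exactly $1/2$, none is on.*
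3. *For every parity $\chi$ of degree between $1$ and $t$, and every set $Q$ of gates, $\ |\mathbb E[\chi(u)Z_Q]|\le Ck^{-t}$.*

We outline the construction. Call a gate *forced* if earlier gates turn it on, and *spontaneous* if it is on without being forced. A spontaneous gate is correlated with its input bits. The bits of a forced gate are unconstrained, so they can be biased in the opposite direction. Correlations created on one group of texts can therefore be cancelled on a second group, in which the same gates are forced. The second group needs spontaneous gates of its own, so it calls for a third group, and so on.

This helps only if the groups become rarer. We index gates by triples, so that $O(\sigma)$ spontaneous gates force about $\sigma^3$ others. Each forced gate can absorb a bias of order $\sigma^{-3/2}$. Each group can thus be rarer than the previous one by a factor of order $\sqrt\sigma$. Polynomial interpolation removes all unwanted low-order traces of the forcing. After $O(\log k)$ rounds, the last group has probability $O(k^{-t})$ and can be left uncancelled.

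The absence of anchors enters through property 2. If no word certifies that a gate is on, a bounded number of active gates changes the distribution of the words by a bounded factor. Property 3 then controls every function of the words.

### 4.3 The dichotomy

**Corollary 4.4.** *Fix $q_+,q_-$ and a degree $\kappa\ge3$. Hierarchies of degree $\kappa$ are learnable to error $\delta$ under all text distributions, with $\mathrm{poly}(N,1/\delta)$ statistical queries of inverse-polynomial tolerance, if and only if both labels have an anchor word.*

This follows by combining Theorems 4.1 and 4.2. For a single label, every SQ algorithm can be made to tolerate random flips at a fixed rate below $1/2$ (Kearns, 1998). Corollary 4.4 shows that this principle fails for hierarchies of labels, however small the fixed rate.

## 5 Extensions

### 5.1 Bounded depth

Naturalness alone is enough for shallow hierarchies, so the obstacle in Theorem 4.2 is depth.

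**Proposition 5.1.** *Suppose $q_+\ne q_-$, and let $B=2/\mathrm{TV}(q_+,q_-)$. Hierarchies of degree $\kappa$ and depth at most $h$ are learnable to error $\delta$ by an SQ learner whose running time and inverse tolerance are $\mathrm{poly}(B,N^{\kappa h},1/\delta)$.*

### 5.2 One loss per task

Objective (2) uses the other words of a document when training on a given word. Some such use is necessary.

**Corollary 5.2.** *The conclusion of Theorem 4.2 also holds for SQ learners with access to all the true labels, if each query depends only on $x$ and one label $y_j(x)$.*

In particular, it holds for gradient descent, in the sense of Section 2.2, on a sum of per-task losses for a network that reads only the text. With the same noiseless data, Theorem 4.1 succeeds. This does not conflict with Daniely (2026), whose algorithm fits individual training examples.

### 5.3 One word per text

Suppose each text is followed by the single word $(j,y_j(x))$, with $j$ uniform in $\{1,\dots,m\}$. Every task is then $(0,m)$-natural without a prompt, and no word is ever wrong. Here we obtain hardness for all efficient algorithms, with linear thresholds.

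**Theorem 5.3.** *Assume that learning with errors is hard for a polynomial modulus (Assumption D.1). There is a distribution over text distributions and hierarchies, of degree 1, size $N$ and depth $O(\log^2N)$, for which no polynomial-time algorithm given one word per text predicts the last task with accuracy non-negligibly above $1/2$. This remains true if every training text also carries the label of the last task.*

Daniely (2026) asks whether his hierarchies can be learned when each example shows only one of its positive labels. Regard the $2m$ pairs $(j,b)$ as labels, with $(j,b)$ positive when $y_j=b$. Our single word is then a uniformly random positive label, so Theorem 5.3 gives a negative answer under its assumption.

The proof uses a nested sequence of encrypted events, each twice as likely as the one before. Given that one event occurs, the previous event is a fair coin. That coin masks the gates which decrypt the current event. The first event is too rare to be seen.

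## 6 Conclusions and future work

Naturalness ensures that a good language model solves a task. For deep hierarchies in our document model, it does not ensure that an efficient SQ learner can find such a model. The additional requirement is that each label has an anchor word.

Several questions remain. The lower bound in the dichotomy concerns statistical queries and degree at least three, and we do not know whether it extends to all efficient algorithms or to linear thresholds. We have not shown that the exponent $O(1/\rho)$ is optimal, or that unweighted autoregressive training achieves Theorem 4.1. The hard text distributions are adversarial, and it would be useful to find realistic conditions that exclude them. We have not tested objective (2) experimentally.

## A Overview

Section B proves Theorem 4.1. Section C proves Proposition 4.3 and then Theorem 4.2. Section D proves the results of Section 5.

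## B Proofs for languages with anchor words

The following weights are the Poisson-smoothed estimator of Orlitsky et al. (2016) and Polyanskiy et al. (2017). We include the calculation.

**Lemma B.1.** *Let $\tau\in(0,1)$, let $X$ be Poisson with mean $\mu=2\ln(1/\tau)$, and put $\omega(K)=(1-1/\rho)^K\Pr[X\ge K]$, with $\omega(0)=1$. Then $|\omega|\le\tau^{-2/\rho}$. If $K\sim\mathrm{Bin}(e,\rho)$ with $e\ge1$, then $|\mathbb E\,\omega(K)|\le\tau$.*

*Proof.* By Markov's inequality, $|\omega(K)|\le\rho^{-K}\Pr[X\ge K]\le\mathbb E\rho^{-X}\le e^{\mu/\rho}$. For $e\ge1$,
$$\mathbb E\,\omega(K)=(1-\rho)^e\,\mathbb E\sum_{i\le X}(-1)^i\binom ei=(1-\rho)^e\,\mathbb E\left[(-1)^X\binom{e-1}{X}\right]=(1-\rho)^e\exp(-\mu)L_{e-1}(\mu).$$
Here $L_a(\mu)=\sum_i\binom ai(-\mu)^i/i!$ is the Laguerre polynomial. The classical bound $|L_a(\mu)|\le\exp(\mu/2)$ for $\mu\ge0$ (Szegő, 1975) finishes the proof. ∎

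**Proof of Theorem 4.1.** Let $D=(n+m+1)^\kappa$, which bounds the dimension of $\psi$. Set
$$\epsilon=\frac{\delta}{7m},\qquad R=W\ln\frac1\epsilon,\qquad \tau=\frac{\epsilon}{4R\sqrt D},\qquad T=\left\lceil\frac{4R^2D}{\epsilon^2}\right\rceil .$$
We start with $U=\emptyset$ and add one task per round. Let $G_U$ be the set of texts on which all predictors in $U$ are correct.

*Estimating averages over $G_U$.* Given $x$, the $a_i$ are independent, and $a_i$ equals $y_i(x)$ with probability $\rho$ and $0$ otherwise. Hence $K\sim\mathrm{Bin}(e,\rho)$, where $e$ is the number of wrong predictors in $U$. For $j\notin U$, the count $K$ is independent of $a_j$ given $x$. Lemma B.1 gives, for every function $F$ bounded by 1,
$$\left|\mathbb E\Big[\omega(K)\frac{|a_j|}{\rho}F(x,a_j)\Big]-\mathbb E\big[\mathbf 1_{G_U}F(x,y_j)\big]\right|\le\tau .$$
After averaging over the coins that keep anchors, the first expectation is a rescaled statistical query. Tolerance $\rho\tau^{1+2/\rho}$ therefore determines the second expectation to within $2\tau$.

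*One round.* For each $j\notin U$, consider the convex function
$$\ell^\circ_j(\theta)=\mathbb E\big[\mathbf 1_{G_U}\log(1+e^{-y_j\theta^\top\psi})\big].$$
Estimating the gradient of (2) coordinate by coordinate gives a vector within $2\tau\sqrt D$ of $\nabla\ell_j^\circ$. This vector has norm at most $2\sqrt D$. Run $T$ steps of projected gradient descent with these vectors, from the origin, on the ball of radius $R$, with step size $R/(2\sqrt{DT})$. The usual regret bound shows that the average iterate $\bar\theta$ satisfies
$$\ell^\circ_j(\bar\theta)\le\min_{\|\theta\|\le R}\ell^\circ_j(\theta)+2R\sqrt{D/T}+4R\tau\sqrt D\le\min_{\|\theta\|\le R}\ell^\circ_j(\theta)+2\epsilon.\tag{3}$$
Put $\hat y_j=\mathrm{sign}(\bar\theta^\top\psi)$, breaking ties arbitrarily. Estimate $\Pr[x\in G_U,\ \hat y_j\ne y_j]$ to within $2\tau\le\epsilon$. Add to $U$ the task with the smallest estimate.

*Progress.* Let $j$ be the first task outside $U$ in the hierarchy's order. On $G_U$, the vector $\psi$ contains the true value of every monomial of $F_j$. The coefficients of $\ln(1/\epsilon)F_j$ therefore give $\ell^\circ_j\le\epsilon$. By (3),
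$$\Pr[x\in G_U,\ \hat y_j\ne y_j]\le3\epsilon/\ln2\le5\epsilon .$$
For the selected task this probability is at most $7\epsilon$. Each round thus removes at most $7\epsilon$ from $\Pr[G_U]$, and the final error is at most $\delta$.

There are at most $m^2(TD+1)$ queries. Answering each from fresh documents and applying Hoeffding's inequality gives the sample bound. ∎

## C Proofs for languages without anchor words

Fix $t\ge3$. We use a positive integer scale $\sigma$, chosen in Section C.4. The constants $\Lambda,c_0,C_0,C_1$ depend only on $t$ and not on $\sigma$. Write $(z)_a=z(z-1)\cdots(z-a+1)$.

### C.1 Interpolation

**Lemma C.1.** *There are $\Lambda\ge1$ and $c_0>0$ such that the following hold for every $\sigma\ge1$.*

1. *There are $\alpha_1,\dots,\alpha_{t+1}\in[-\Lambda,\Lambda]$ with $\sum_d\alpha_dp(d)=p(0)$ for all polynomials $p$ of degree at most $t$.*
2. *There are $\lambda_1,\dots,\lambda_{t+1}\in[-\Lambda,\Lambda]$ with $\sum_i\lambda_i\,(\sigma i)_a=\sigma\cdot\mathbf 1[a=1]$ for $0\le a\le t$.*
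3. *Put $\beta=c_0\sigma^{-3/2}$. For each $1\le M\le(t+1)^3\sigma^3$ there is $f_M:\{\pm1\}^M\to[-1,1]$ whose Fourier coefficients all equal $\beta$ in degree 1 and vanish in degrees $0,2,3,\dots,t$.*

*Proof.* Part 1 is Lagrange interpolation.

For part 2, solve the Vandermonde system $\sum_i\lambda_i=0$ and $\sum_i\lambda_ii^a=\sigma^{1-a}$ for $1\le a\le t$. The right sides are bounded by 1, so the solution is bounded independently of $\sigma$. It satisfies $\sum_i\lambda_ip(\sigma i)=\sigma(p(1)-p(0))$ whenever $\deg p\le t$. Apply this to $p(z)=(z)_a$.

For part 3, let $g(\xi)=\mathrm{sign}(\sum_e\xi_e)$, with $\mathrm{sign}(0)=0$. Its coefficients of degree 1 equal $\mathbb E|\sum_e\xi_e|/M$, which is at least $(3M)^{-1/2}$ by Khintchine's inequality. The noise operator $T_\eta$ preserves bounds and multiplies coefficients of degree $a$ by $\eta^a$. Choose $b_0,\dots,b_t$ with $\sum_jb_j(j/t)^a=\mathbf 1[a=1]$ for $0\le a\le t$. The function $\sum_jb_jT_{j/t}\,g$ is bounded by $\sum_j|b_j|$, has the required zero coefficients, and agrees with $g$ in degree 1. Rescaling it proves the claim for small enough $c_0$. ∎

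### C.2 Templates and the circuit

A *template* is a finite set of colored vertices together with a set of *edges*, which are ordered triples of distinct vertices. Each edge carries $2t+2$ formal bits, so we can speak of parities on a template. An *embedding* is an injective map on vertices that preserves colors and takes edges to edges.

We build a rooted tree. Each node $\nu$ has a template $P_\nu$ whose vertex set $V_\nu$ has at most $t$ elements. At the root, $P_\nu$ is a single vertex of a base color. Every other node also has a parity $\chi_\nu$ on $P_\nu$, of degree between 1 and $t$. Let $T_\nu$ be the set of edges whose bits appear in $\chi_\nu$.

**Expanding a node.** For $i\in\{1,\dots,t+1\}^{V_\nu}$ and $d\in\{1,\dots,t+1\}$, define a template $H_\nu(i,d)$ in two steps.

- Replace each $z\in V_\nu$ by a class of $\sigma i_z$ *core vertices* with the color of $z$. Replace each edge by all triples from the three corresponding classes. These are the *core edges*.
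- To each vertex $a$ in the class of $z$, attach $d$ *pendant edges* $(a,b,b')$. Each uses two new vertices $b,b'$ of a new color $(\nu,z)$.

**Children.** Consider pairs $(U,\chi)$ of the following kind. The set $U$ has at most $t$ vertices of $H=H_\nu(i,d)$, and the induced template $H[U]$ has no isolated vertex. The parity $\chi$ has degree between 1 and $t$ and involves only pendant edges inside $U$.

Give $\nu$ one child $\nu'$ for each isomorphism type of $(H[U],\chi)$ that occurs for some $(i,d)$. Let $(P_{\nu'},\chi_{\nu'})$ represent that type. Let $n_{\nu'}$ be the expected number of pairs of that type when $(i,d)$ is uniform.

Only $2t$ colors can occur in $H_\nu$. The number of children is therefore at most a constant $C_0\ge2$. Truncate the tree at depth $L=\lfloor\log_{C_0}k\rfloor$. It has at most $2k$ nodes and uses at most $2tk+1$ colors.

**The circuit.** Create $k$ *sites* of each color, and one gate for each ordered triple of sites, allowing repetitions. There are $O(k^6)$ gates.

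A gate $(v_1,v_2,v_3)$ is *forced* if there are a node $\nu$ and an edge $(z_1,z_2,z_3)$ of $P_\nu$ such that, for each $j=1,2,3$:

- $v_j$ has the color of $z_j$;
- some gate $(v_j,b,b')$, with $b$ and $b'$ of color $(\nu,z_j)$, is on.

We call these three gates *witnesses*. Gate $r$ is on if it is forced or if $u_r$ is all $+1$.

Define the level of a gate as the depth of the node that introduced the color of its last site, with level $-1$ for the base color. Every color in $P_\nu$ is the base color or was introduced by a proper ancestor of $\nu$. Witnesses therefore have larger level than the gate they force. Evaluating gates in decreasing order of level gives property 1 of Proposition 4.3.

The forcing rule also makes sense inside a template, with its edges regarded as on. Call a template *closed* if every forced triple of its vertices is an edge.

**Lemma C.2.** *All templates $P_\nu$ and $H_\nu(i,d)$ are closed.*

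*Proof.* The root's $P_\nu$ is closed, and induced subtemplates of closed templates are closed. It remains to pass from $P_\nu$ to $H_\nu(i,d)$.

Suppose a triple is forced through $\nu$ itself. Its witnesses are pendant edges, so its vertices lie in the three classes of an edge of $P_\nu$. It is therefore a core edge.

Suppose it is forced through another node. Its witnesses are then core edges. Map each core vertex to its class. This preserves colors and maps the witnesses to witnesses in $P_\nu$. The image of the triple is forced, and hence is an edge of $P_\nu$. Again the triple is a core edge. ∎

### C.3 The input distribution

Let $\mu_0$ be the distribution on $\{\pm1\}^{2t+2}$ with density
$$1-\tfrac12\,(u_1\cdots u_{t+1}+u_{t+2}\cdots u_{2t+2})$$
relative to the uniform distribution. It never produces the all-$(+1)$ string. Every parity of degree between 1 and $t$ has mean zero under it.

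For a non-root node, write $\chi_\nu=\prod_{r\in T_\nu}\chi_r$, where $\chi_r$ involves the bits of edge $r$. Let $E_r$ be the set of core edges that replace $r$. Define
$$\Psi_{\nu,i}(u)=\prod_{r\in T_\nu}f_{|E_r|}\big((\chi_r(u_e))_{e\in E_r}\big),\qquad \varepsilon_\nu(i,d)=\frac{\alpha_d}{\Lambda}\prod_{z\in V_\nu}\frac{\lambda_{i_z}}{\Lambda}.$$
Both are bounded by 1 in absolute value, and $\Psi_{\nu,i}$ has mean zero on uniform bits. At the root, set both to zero.

Define a distribution $\mathcal D_\nu$ on inputs as follows.

1. Draw $(i,d)$ uniformly. Map the vertices of $H_\nu(i,d)$ to sites by a uniformly random color-preserving injection. This is possible for large $k$, and it identifies edges with gates.
2. Set all bits of pendant edges to $+1$.
3. Draw the bits of the core edges jointly, with density $1-\varepsilon_\nu(i,d)\Psi_{\nu,i}$.
4. Draw the bits of every other gate independently from $\mu_0$.

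The gates that are on are exactly the edges of the template. Pendant edges are on by step 2, and they force all core edges. No other gate has all bits equal to $+1$. By Lemma C.2 and induction along the evaluation order, no other gate is forced.

Now fix a set $Q$ of gates involving at most $t$ sites. Fix a parity $\chi$ of degree between 1 and $t$ on the bits of gates in $Q$. We may assume that no gate in $Q$ repeats a site, since otherwise $Z_Q=0$. Regard $Q$ as a template without isolated vertices. Let $e(\nu)$ be the number of bijective embeddings of $Q$ into $P_\nu$ that take $\chi$ to $\chi_\nu$, with $e(\nu)=0$ at the root.

**Lemma C.3.** *There is a number $\pi_Q$, independent of $\nu$, such that*
$$\mathbb E_{\mathcal D_\nu}[\chi Z_Q]=A_\nu-\pi_Q\,G_\nu\,e(\nu),\qquad G_\nu=\frac{\sigma^{|V_\nu|}\beta^{|T_\nu|}}{((t+1)\Lambda)^{|V_\nu|+1}} .$$
*Here $|A_\nu|\le1$, and for nodes of depth less than $L$,*
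$$A_\nu=\pi_Q\sum_{\nu'\text{ child of }\nu}n_{\nu'}\,e(\nu').$$

*Proof.* The event $Z_Q=1$ occurs exactly when the inverse of the random injection restricts to an embedding $\iota$ of $Q$ into $H_\nu(i,d)$. Each embedding arises with the same probability $\pi_Q=\prod_a1/(k)_{m_a}$, where $m_a$ counts the sites of color $a$ in $Q$. Hence $\mathbb E[\chi Z_Q]$ is $\pi_Q$ times the average over $(i,d)$ of $\sum_\iota\mathbb E[\iota\chi]$, where $\iota\chi$ is the transported parity. We split the density in step 3 into its two terms.

*The constant term.* Call its contribution $A_\nu$. This is the expectation of $\chi Z_Q$ when the core bits are uniform, so $|A_\nu|\le1$. In that case $\mathbb E[\iota\chi]$ is 1 if $\iota\chi$ involves only pendant edges, and 0 otherwise. Grouping the embeddings by their image $U$ and by $\iota\chi$ gives the stated formula.

*The second term.* For a non-root node, we must evaluate
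$$\sum_{i,d}\alpha_d\prod_z\lambda_{i_z}\ \sum_\iota\mathbb E\big[\Psi_{\nu,i}\cdot\iota\chi\big],\tag{4}$$
with core bits uniform and pendant bits equal to $+1$.

First suppose that $Q$ has a site of a color $(\nu,z)$. Edges containing such sites must map to pendant edges. Fix $i$ and the images of all the other sites. This determines the expectation in (4). The number of ways to complete the embedding is either zero for every $d$, or equals $\prod_a(d)_{j_a}$. Here $j_a$ counts the edges of $Q$ that must become pendant edges at the core vertex $a$. This is a polynomial in $d$ of degree between 1 and $t$ that vanishes at zero. By Lemma C.1(1), the sum (4) is zero. Also $e(\nu)=0$, since these colors do not occur in $P_\nu$.

Now suppose that $Q$ has no such site. Then $Q$ maps into the core, nothing else depends on $d$, and $\sum_d\alpha_d=1$. Passing to classes turns $\iota$ into a map $h:Q\to P_\nu$ that preserves colors and edges. Each such map comes from exactly
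$$\prod_{z\in V_\nu}(\sigma i_z)_{|h^{-1}(z)|}$$
embeddings.

The parity $\chi$ involves at most $t$ edges, and the sets $E_r$ are disjoint. Lemma C.1(3) therefore shows that $\mathbb E[\Psi_{\nu,i}\cdot\iota\chi]=\beta^{|T_\nu|}$ if $h$ maps those edges bijectively onto $T_\nu$ with matching parities on each edge. The expectation is zero otherwise. This condition depends only on $h$.

Summing over $i$ with Lemma C.1(2) removes every $h$ that has a fiber of size other than one. Each bijection receives the weight $\sigma^{|V_\nu|}$. In both cases, then, (4) equals $\sigma^{|V_\nu|}\beta^{|T_\nu|}e(\nu)$. Dividing by the number of pairs $(i,d)$ and by the powers of $\Lambda$ gives $G_\nu e(\nu)$. ∎

### C.4 Proof of Proposition 4.3

Give the root weight 1. Give a child $\nu'$ of $\nu$ the weight
$$p_{\nu'}=p_\nu\,n_{\nu'}/G_{\nu'} .$$

*The weights decay.* Consider a pair $(U,\chi)$ of type $\nu'$. Since $H[U]$ has no isolated vertices, $U$ consists of some number $b$ of core vertices and the new vertices of some number $j$ of pendant edges attached to them. The colors determine $b$ and $j$, and
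$$|V_{\nu'}|=b+2j,\qquad 1\le|T_{\nu'}|\le j .$$
There are at most $t(t+1)\sigma$ core vertices, each with at most $t+1$ pendant edges. Up to factors depending only on $t$, it follows that
$$n_{\nu'}\lesssim\sigma^b,\qquad G_{\nu'}\gtrsim\sigma^{\,b+2j-\frac32|T_{\nu'}|}\ge\sigma^{b+1/2}.$$
Thus $p_{\nu'}\le p_\nu C_1/\sqrt\sigma$.

Now fix $\sigma$, depending only on $t$, so that $C_0C_1/\sqrt\sigma\le C_0^{-t}$. The nodes of depth $L$ have total weight at most $C_0^{-tL}\le(C_0/k)^t$.

*The distribution.* With probability $1/2$, draw a node $\nu$ in proportion to $p_\nu$ and sample from $\mathcal D_\nu$. Otherwise draw the bits of all gates independently from $\mu_0$, so that no gate is on. Every template $H_\nu(i,d)$ has an edge, and its size is bounded in terms of $t$. This proves property 2.

*Cancellation.* Let $\chi$ and $Q$ be as in property 3. Given everything else, the bits of a gate that is off have law $\mu_0$. Adding to $Q$ all gates whose bits appear in $\chi$ therefore leaves $\mathbb E[\chi Z_Q]$ unchanged. Assume that this has been done.

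If $Q$ involves more than $t$ sites, then $Z_Q=1$ requires $t+1$ specified sites to lie in the random image of a bounded template. This has probability $O(k^{-t-1})$.

Otherwise Lemma C.3 applies. By the choice of weights, each term $p_\nu A_\nu$ at depth less than $L$ cancels the second terms of its children. Hence
$$\left|\sum_\nu p_\nu\,\mathbb E_{\mathcal D_\nu}[\chi Z_Q]\right|=\left|\sum_{\mathrm{depth}(\nu)=L}p_\nu A_\nu\right|\le(C_0/k)^t .$$
The total weight is at least 1, so property 3 follows. ∎

### C.5 Proof of Theorem 4.2

Negating all labels preserves Definition 3.2, so we may assume $\rho_+=0$. Take an integer $t\ge3$ with $t>114c$, and apply Proposition 4.3 with $k=\lfloor N^{1/19}\rfloor$. Implicit constants below depend on $t,q_+,q_-$.

**The family.** Let $M=O(k^6)$ be the number of input bits $u$, and put $\ell=Mk^2$. A text consists of $M$ rows of $\ell$ bits. The secret $S\in\{1,\dots,\ell\}^M$ selects one position in each row. The selected positions contain $u$, and all other bits are independent and uniform.

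There is one task $2Z_r-1$ for each gate. Its polynomial is
$$\sum_{a=1}^{2t+2}u_{r,a}-(2t+1)+(4t+4)\sum_{(r_1,r_2,r_3)}Z_{r_1}Z_{r_2}Z_{r_3},$$
where the last sum runs over the triples that force $r$. This is at least 1 when the gate is on and at most $-1$ otherwise. The last task $y=y_m$ says whether some gate is on. It has polynomial $2\sum_rZ_r-1$ and is balanced.

Rewriting these polynomials in terms of the $\pm1$ labels does not increase the sums of their absolute coefficients. Thus $n=O(k^{14})$, $m=O(k^6)$ and $W=O(k^{18})$. For large $N$, the size is at most $N$ and the depth is at most $\log_2N$.

**One query.** Since $y$ is supplied, we may average out the word for the last task. Write a query as $\varphi(x,w,y)$, where $w$ lists the words of the gates. Under the *null distribution*, $(w,y)$ has its true law and $x$ is independent and uniform. This distribution does not depend on $S$. Let $\Delta(S)$ be the true expectation of $\varphi$ minus its null expectation. We claim that
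$$\mathbb E_S|\Delta(S)|=O(k^{-t/2}).\tag{5}$$

Identify a parity $\chi$ of $u$ with a set of rows, and let $S_\chi$ be the selected positions in those rows. Expanding $\varphi$ in the Fourier basis in $x$ gives
$$\Delta(S)=\sum_{\chi\ne\emptyset}\mathbb E\big[\chi(u)\,\hat\varphi_{w,y}(S_\chi)\big].$$
Let $b_\chi(w,y)^2$ be the Fourier weight on sets with exactly one position in each row of $\chi$ and no other positions. By Parseval's identity and Cauchy–Schwarz,
$$\sum_\chi b_\chi(w,y)^2\le1,\qquad \mathbb E_S\,|\hat\varphi_{w,y}(S_\chi)|\le\ell^{-|\chi|/2}\,b_\chi(w,y).\tag{6}$$
By (6), parities of degree greater than $t$ contribute at most
$$\Big(\sum_{|\chi|>t}\ell^{-|\chi|}\Big)^{1/2}\le\Big(\sum_{j>t}\frac{k^{-2j}}{j!}\Big)^{1/2}\le k^{-t}.$$

Now let $1\le|\chi|\le t$. Given $y=-1$, the words are independent of $u$ and $\chi(u)$ has mean zero. We may therefore replace $\hat\varphi_{w,y}$ by $\hat\varphi_{w,1}$ in these terms.

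Since $\rho_+=0$, the support of $q_+$ lies inside that of $q_-$. Put $g=q_+/q_--1$. Then $\mathbb E_{q_-}g=0$, and $J=\mathbb E_{q_-}g^2$ is finite. Let $\mathbb E_0$ denote expectation over independent words from $q_-$. Relative to that law, the words have density $\prod_r(1+Z_rg(w_r))$ given $u$. The term for $\chi$ is therefore $\mathbb E_0[m_\chi(w)\hat\varphi_{w,1}(S_\chi)]$, where
$$m_\chi(w)=\sum_Q\mathbb E[\chi Z_Q]\prod_{r\in Q}g(w_r).$$
These products are orthogonal under $\mathbb E_0$. Properties 3 and 2 give
$$\mathbb E_0\,m_\chi^2=\sum_Q\mathbb E[\chi Z_Q]^2J^{|Q|}\le Ck^{-t}\sum_Q\mathbb E[Z_Q]\,J^{|Q|}\le Ck^{-t}(1+J)^C .$$
By (6) and Cauchy–Schwarz, the parities of degree at most $t$ contribute at most
$$\Big(\sum_{1\le|\chi|\le t}\ell^{-|\chi|}\,\mathbb E_0\,m_\chi^2\Big)^{1/2}=O(k^{-t/2}),$$
since $\sum_{\chi\ne\emptyset}\ell^{-|\chi|}\le e^{1/k^2}-1\le1$. This proves (5).

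**Adaptive queries.** Fix the learner's randomness and answer every query with its null expectation. The resulting queries and the output $h$ do not depend on $S$. Add the query $\mathbf 1[h(x)=y]$, whose null expectation is $1/2$.

By (5), Markov's inequality and a union bound, all of these expectations are within $N^{-c}$ of their true values, except with probability $O(N^{2c-t/38})\le N^{-c}$. On this event the answers are valid and $h$ has accuracy at most $\frac12+N^{-c}$. Outside it, answer truthfully. ∎

## D Proofs for the extensions

### D.1 Proof of Proposition 5.1

Start from constant predictors and run $h$ rounds. In each round, retrain every task on the ordinary logistic loss, using monomials of $x$ and of the previous round's predictions. The gradient is affine in the label, so (1) estimates it without bias. Use the gradient descent of Section B, with accuracy $\epsilon$ and radius $R=W\ln(1/\epsilon)$.

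Let $e_r$ be the probability that some task of depth at most $r$ is mispredicted after round $r$, so that $e_0=0$. For such a task, the scaled true polynomial has loss at most $\epsilon+2R\sqrt D\,e_{r-1}$. The bound (3) and a union bound give
$$e_r\le5m\epsilon+3mR\sqrt D\,e_{r-1}.$$
Since $\ln(1/\epsilon)\le2h\epsilon^{-1/(2h)}$, we obtain
$$e_h\le(8mR\sqrt D)^h\epsilon\le(16hmW\sqrt D)^h\sqrt\epsilon .$$
Take $\epsilon=\delta^2(16hmW\sqrt D)^{-2h}$, and note that we may assume $h\le m$. ∎

### D.2 Proof of Corollary 5.2

Write a query as $\varphi_0(x)+\varphi_1(x)y_j$, where $|\varphi_0|+|\varphi_1|\le1$. Under flips of rate $1/4$, the function $\varphi_0(x)+2\varphi_1(x)w_j$ has the same expectation and is bounded by 2. The learner can thus be simulated on those documents with half the tolerance. Apply Theorem 4.2 with $c+1$ in place of $c$. ∎

### D.3 Proof of Theorem 5.3

We use the decisional learning with errors assumption (Regev, 2009), with truncated noise.

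**Assumption D.1.** *There are a modulus $16\le p\le\mathrm{poly}(\lambda)$ and an efficiently samplable integer noise $e$ with $|e|\le p/8$ such that the following holds. For a uniform secret $s\in\mathbb Z_p^\lambda$, polynomially many independent samples $(a,\langle a,s\rangle+e\bmod p)$, with $a$ uniform, are computationally indistinguishable from uniform pairs.*

**Encryption.** Encrypt a bit $b\in\{0,1\}$ as $c=(a,z)$, where $z=\langle a,s\rangle+e+b\lfloor p/2\rfloor\bmod p$. Represent all entries by integers in $[0,p)$, and put $h(c)=z-\langle a,s\rangle\in\mathbb Z$. Then $b=1$ exactly when $h(c)$ lies in
$$I=\{i\in\mathbb Z:\ |i|\le\lambda p^2,\ \ (i\bmod p)\in[p/4,3p/4]\}.$$

**Texts.** Let $L=\lceil\log^2\lambda\rceil$, and draw independent secrets $s_1,\dots,s_L$. For each text, draw bits $b_L,\dots,b_0$ as follows. The bit $b_L$ is uniform. If $b_l=0$ then $b_{l-1}=0$, and otherwise $b_{l-1}$ is a fresh uniform bit.

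For $1\le l\le L$, let $c_l$ encrypt $b_l$ under $s_l$, and let $h_l$ be the corresponding value of $h$. The text lists the binary digits of $c_1,\dots,c_L$ and all pairwise products of these digits. We describe texts and labels over $\{0,1\}$, as the conversion to $\pm1$ is affine.

**Tasks.** Put $A_0=0$. For $l=1,\dots,L$, introduce the tasks
$$g_{l,i}=A_{l-1}\oplus\mathbf 1[h_l=i]\quad(i\in I),\qquad A_l=\bigvee_{i\in I}g_{l,i},\qquad A_lx_a\quad(1\le a\le n).$$
Omit the products when $l=L$, so that the last task is $A_L$.

The expression $(1-2A_{l-1})(1-2(h_l-i)^2)$ is at least 1 when $g_{l,i}=1$ and at most $-1$ otherwise. It is affine in $x$, $A_{l-1}$ and the products $A_{l-1}x_a$. Disjunctions and products of two bits are also linear thresholds. The tasks therefore form a hierarchy of degree 1, polynomial size and depth at most $3L$.

We claim that $A_l=b_l$ for $l\ge1$. If $A_{l-1}=0$, then $A_l$ decrypts $c_l$. If $A_{l-1}=1$, then $b_l=1$, and $A_l=1$ because $|I|\ge2$.

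**Hybrids.** For $0\le l\le L$, define an experiment $\mathcal H_l$. Draw the bits $b$ as above, but replace $c_1,\dots,c_l$ by independent uniform pairs in every text, including the test text. Report $A_j$ as $b_j$, and report $A_jx_a$ as $b_jx_a$. Report $g_{j,i}$ as $b_{j-1}$ if $j\le l$, and as $b_{j-1}\oplus\mathbf 1[h_j=i]$ if $j>l$.

A sample from $\mathcal H_0$ differs from a real sample only if $b_0=1$. This has probability $2^{-L-1}$, which is negligible.

To pass from $\mathcal H_{l-1}$ to $\mathcal H_l$, consider a sample whose single word reports $g_{l,i}$. Condition on its text and on $b_l,\dots,b_L$.

- If $b_l=0$, then $h_l\notin I$, so the report is $0=b_{l-1}$.
- If $b_l=1$, then $b_{l-1}$ is still uniform, because $c_1,\dots,c_{l-1}$ carry no information. The report is therefore uniform.

In both cases, replacing the report by $b_{l-1}$ leaves the distribution of the sample unchanged. After this replacement, $s_l$ is used only to produce $c_l$. A reduction can generate $c_l$ by adding $b_l\lfloor p/2\rfloor$ to the second entry of a challenge sample, and can generate everything else itself. Uniform challenges give $\mathcal H_l$.

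By Assumption D.1 and the usual hybrid argument, the real experiment is indistinguishable from $\mathcal H_L$. In $\mathcal H_L$, the label $b_L$ of the test text is uniform and independent of that text and of the training data. Every polynomial-time learner therefore has accuracy at most $1/2$ plus a negligible quantity. ∎
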